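# The Price of Correlated Features in Monotone Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Foster and Stine showed that, for orthonormal designs, one can nearly match the best monotone shrinkage estimator even when the assumed ordering of the features is wrong. We determine how far this robustness extends to correlated features, where monotone shrinkage means ridge regression with ordered penalties. We assume Gaussian noise of known variance $\sigma^2$, prediction loss, and a bounded condition number. For every such design with $p$ features, the minimax regret per feature over all coefficient vectors has exact order $\sigma^2(p^{-2/3}+\Gamma/p)$. Here $\Gamma$ is the largest sum of squared canonical correlations between the first $k$ features and the rest, maximized over $k$. For the Bayesian benchmark of the original robustness theorem, we prove a lower bound of order $\sigma^2(p^{-2/3}+\Gamma^2/p^2)$. An arbitrarily small fixed correlation can therefore keep both regrets bounded away from zero, whatever estimator is used.

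## 1 INTRODUCTION

Features in a regression often come with a guess about their order of importance. Consider the linear model

$$Y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{1}$$

where $X$ has full column rank $p$. Ma et al. [2014] express the guess through independent priors $\beta_i\sim N(0,\sigma_i^2)$ with decreasing variances, which they estimate by pooling adjacent violators. Their estimator is within $4\sigma^2\sqrt{2/p}$ of the Bayes risk when the order is right. It is within $8\sigma^2\sqrt{2/p}$ of the best monotone shrinkage estimator when the order is wrong. Both results assume $X^TX=I_p$. The prior and its Bayes rules make sense for any design, so we ask how much of this assumption is needed.

Most earlier work on monotone shrinkage concerns rules that act coordinate by coordinate in a fixed orthonormal basis (Beran and Dümbgen [1998]; Cavalier and Tsybakov [2001]; Datta et al. [2025]). Averages of nested least squares fits also have this form after orthogonalization (Peng et al. [2023]). Ghosh et al. [2025] obtain fast rates for coordinatewise rules by localization. For general designs, Kneip [1994] studied ordered smoothers, and Bellec and Yang [2020] showed that tuning a single ridge parameter costs only $O(\sigma^2)$ in total risk. Bellec [2018] and Peng [2026] give optimal rates for aggregating finitely many affine estimators. The Bayes rules of ordered priors form an infinite family of smoothers that need not commute, and these results do not determine the cost of tuning them.

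In this paper we find that cost. Let $\Gamma_k$ be the sum of the squared canonical correlations between the first $k$ and the last $p-k$ columns of $X$, and let $\Gamma=\max_k\Gamma_k$. Suppose that $\sigma^2$ is known and $X^TX$ has bounded condition number. We prove that the minimax excess prediction risk per feature, over all $\beta$ and relative to the best monotone rule for that $\beta$, has order

$$\sigma^2\left(p^{-2/3}+\Gamma/p\right).$$

The exponent $2/3$ is familiar from isotonic regression (Zhang [2002]). Our main contribution is the second term, together with the proof that it accounts for the whole effect of correlation. It depends on the order of the columns as well as on their correlations. Two orderings of the same design can have regrets of order $p^{-2/3}$ and of order one.

The second term arises because tiny ordered penalties on very large leading coefficients can create any bias vector in an orthant. In an orthogonal design such a bias only hurts. In a correlated design it can cancel part of the shrinkage bias of the later coefficients, and no estimator knows enough to do the same.

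Section 2 sets up the model. Section 3 proves the lower bounds, including one for the exact benchmark of Ma et al. Section 4 constructs an estimator that attains the rate. Section 5 gives examples and Section 6 concludes. The lemmas are proved in the Appendix.

## 2 MONOTONE SHRINKAGE WITH CORRELATED FEATURES

### 2.1 Model Formulation

Throughout, $\sigma^2$ is known and $G=X^TX$ has condition number at most $\kappa$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $\kappa$. For matrices, $\|\cdot\|$ is the operator norm.

For $\infty\ge\lambda_1\ge\cdots\ge\lambda_p\ge0$, the **monotone shrinkage estimator** is

$$\hat\beta^\lambda=\arg\min_b\Big\{\|Y-Xb\|^2+\sigma^2\sum_i b_i^2/\lambda_i\Big\},$$

where $\lambda_i=0$ forces $b_i=0$. For finite $\lambda$ it is the Bayes rule for the prior $N(0,\Lambda)$, with $\Lambda=\mathrm{diag}(\lambda)$. We use the risk $R(\hat\beta,\beta)=p^{-1}E\|X(\hat\beta-\beta)\|^2$, and write $R_\Sigma(\hat\beta)$ for its average over $\beta\sim N(0,\Sigma)$. When $G=I$, these are the estimators and risks of Ma et al. Define

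$$\mathrm{Reg}(X)=\inf_{\hat\beta}\sup_{\beta\in\mathbb R^p}\Big\{R(\hat\beta,\beta)-\min_\lambda R(\hat\beta^\lambda,\beta)\Big\},$$

$$\mathrm{Reg}_B(X)=\inf_{\hat\beta}\sup_{\Sigma\text{ diagonal}}\Big\{R_\Sigma(\hat\beta)-\inf_{\hat\lambda}R_\Sigma(\hat\beta^{\hat\lambda})\Big\}.$$

The outer infima run over all estimators. In the second line, $\Sigma$ need not be ordered, while $\hat\lambda$ is ordered and may depend on the data. Theorem 3.2 of Ma et al. gives $\mathrm{Reg}_B(X)\le8\sigma^2\sqrt{2/p}$ when $G=I$.

Let $\Pi_{\le k}$ and $\Pi_{>k}$ be the orthogonal projections onto the spans of the first $k$ and the last $p-k$ columns. Then

$$\Gamma_k=\mathrm{tr}(\Pi_{\le k}\Pi_{>k}),\qquad \Gamma=\max_{0\le k\le p}\Gamma_k\le p/2 .$$

### 2.2 Canonical Form

In all proofs and constructions we rescale so that $\sigma=1$ and $I\preceq G\preceq\kappa I$. Write $X=QU$, with $Q^TQ=I$ and $U$ upper triangular. By sufficiency we may work with

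$$y=Q^TY=\mu+\xi,\qquad \mu=U\beta,\qquad \xi\sim N(0,I_p).$$

The least squares estimator is $\tilde\beta=U^{-1}y$. An estimator $y-Ty$ of $\mu$ has total risk

$$r(T)=\|T\mu\|^2+\|I-T\|_F^2 .$$

Put $s_i=1/(1+\lambda_i)$. Ordered parameters correspond to $\mathcal M=\{s:0\le s_1\le\cdots\le s_p\le1\}$. For any $s\in[0,1]^p$ we have $U\hat\beta^\lambda=y-S(s)y$, where

$$S(s)=(I+U\Lambda U^T)^{-1},$$

extended by continuity to infinite $\lambda_i$. Note that $0\preceq S\preceq I$. Under the prior $N(0,\Lambda)$, we have $y\sim N(0,S^{-1})$ and the total Bayes risk is $p-\mathrm{tr}\,S$. We also write

$$D=\mathrm{diag}(s),\qquad F=I-G^{-1},\qquad N(s)=(I-DF)^{-1}.$$

Since $\|F\|\le1-1/\kappa$, the singular values of $N(s)$ lie in $[1/2,\kappa]$.

### 2.3 Cutting the Design

Given a cut $k$, let $x_-$ and $x_+$ denote the first $k$ and the last $p-k$ coordinates of a vector $x$, and write

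$$U=\begin{pmatrix}U_-&U_0\\0&U_+\end{pmatrix}.$$

The blocks $U_\pm$ and their inverses are submatrices of $U$ and $U^{-1}$, so their singular values lie in $[1,\sqrt\kappa]$. Define $S_+,D_+,F_+,N_+$ as above, with $(U_+,s_+)$ in place of $(U,s)$. Set

$$J=U_+^{-T}U_0^T,\qquad K=(I-S_+)J .$$

The off-diagonal block of $G$ is $G_{12}=U_-^TU_0$, and $\Gamma_k=\|G_{11}^{-1/2}G_{12}G_{22}^{-1/2}\|_F^2$. Hence

$$\|K\|^2\le\kappa,\qquad \|K\|_F^2\le\|J\|_F^2\asymp\|G_{12}\|_F^2\asymp\Gamma_k .\tag{2}$$

**Lemma 2.1.** *For $s,s'\in[0,1]^p$,*

$$S(s)=U^{-T}N(s)DU^{-1},\tag{3}$$

$$S(s)-S(s')=U^{-T}N(s)(D-D')N(s')^TU^{-1}.\tag{4}$$

*For every $\mu$ and every cut, $u=S(s)\mu$ satisfies*

$$u_+=S_+\mu_+-Ku_- .\tag{5}$$

*If $s_-=0$, then $S(s)=0\oplus S_+$.*

Identity (5) describes how bias before the cut changes the bias after it. Both the lower and the upper bounds rest on it.

## 3 LIMITS OF THE ORACLE RISK PROPERTIES

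### 3.1 Lower Bound with Order Assumption

**Theorem 3.1.** *For every estimator $\hat\beta$ there is an ordered diagonal $\Sigma$, with Bayes rule $\beta^*$, such that $R_\Sigma(\hat\beta)-R_\Sigma(\beta^*)\ge c\sigma^2p^{-2/3}$. Consequently $\mathrm{Reg}(X)$ and $\mathrm{Reg}_B(X)$ are at least $c\sigma^2p^{-2/3}$.*

*Proof:* We use Assouad's method. Take $M=\lceil p^{1/3}\rceil$ consecutive blocks $B_j$ of length $\ell=\lfloor p/M\rfloor$, and let $\delta=1/(4M)$. For $\omega\in\{0,1\}^M$, let $\Sigma_\omega$ have variance $v_j=2-(j-\omega_j)\delta$ on $B_j$ and variance $1$ on the remaining final coordinates. These variances are ordered. If $\omega$ and $\omega'$ differ in one position, the Kullback–Leibler divergence between their priors is at most $\ell\delta^2\le1/16$. The two laws of $y$ are then within $1/4$ in total variation.

Let $m_\omega$ be the posterior mean of $\mu$, and let $\hat\mu=U\hat\beta$. The total excess risk is $E_\omega\|\hat\mu-m_\omega\|^2$. Put

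$$w=U^T(y-m_\omega)=(G^{-1}+\Sigma_\omega)^{-1}\tilde\beta,\qquad \hat w=U^T(y-\hat\mu),\qquad q=\tilde\beta-G^{-1}\hat w,$$

$$\mathcal L_j(\omega)=\|q_{B_j}-v_j\hat w_{B_j}\|^2+\|\hat w_{B_j}-w_{B_j}\|^2 .$$

Since $q-\Sigma_\omega\hat w=(G^{-1}+\Sigma_\omega)(w-\hat w)$, we have $\sum_j\mathcal L_j(\omega)\le10\kappa\|\hat\mu-m_\omega\|^2$.

The statistics $q$ and $\hat w$ do not depend on $\omega$. So if $\omega'$ differs from $\omega$ only at $j$, then for every $y$, with $w$ computed under $\omega$,

$$\mathcal L_j(\omega)+\mathcal L_j(\omega')\ge\tfrac12\delta^2\|\hat w_{B_j}\|^2+\|\hat w_{B_j}-w_{B_j}\|^2\ge\tfrac14\delta^2\|w_{B_j}\|^2 .$$

Under $\omega$, the vector $w$ is centered Gaussian with covariance at least $I/3$. Thus $P_\omega(\|w_{B_j}\|^2\ge\ell/9)\ge P(\chi^2_\ell\ge\ell/3)\ge1/2$. Integrating against the minimum of the two densities gives

$$E_\omega\mathcal L_j(\omega)+E_{\omega'}\mathcal L_j(\omega')\ge\delta^2\ell/144 .$$

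Sum over $j$ and average over $\omega$. The average total excess risk is at least $cM\delta^2\ell\ge cp^{1/3}$. The last claim holds because $\beta^*$ is a monotone shrinkage estimator. □

### 3.2 Lower Bound without Order Assumption

For the rest of this section, assume $\Gamma>0$ and fix $k$ with $\Gamma_k=\Gamma$. The matrices $S_+$ and $K$ are evaluated at $\lambda_{k+1}=\cdots=\lambda_p=1$, so that

$$(1+\kappa)^{-1}I\preceq S_+\preceq I/2.\tag{6}$$

For $\zeta\in\mathbb R^k$ with nonzero entries, define the cone

$$\mathcal G(\zeta)=\{g\in\mathbb R^k:\ \zeta_i(U_-^Tg)_i>0\text{ for all }i\}.$$

The first lemma says that ordered penalties can produce any bias in this cone. The second measures what this freedom is worth.

**Lemma 3.1.** *Let $x^L\in\mathbb R^p$ satisfy $x_i^L/L^{k+1-i}\to\zeta_i$ for $i\le k$ as $L\to\infty$, with $x^L_+=x_+$ fixed. For every $g\in\mathcal G(\zeta)$ and all large $L$ there is $s^L\in\mathcal M$ such that*

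$$S(s^L)Ux^L=(g,\ S_+U_+x_+-Kg),\qquad S(s^L)\to0\oplus S_+ .$$

**Lemma 3.2.** *Let*

$$\phi(a,\zeta)=\|a\|^2-\inf_{g\in\mathcal G(\zeta)}\{\|g\|^2+\|a-Kg\|^2\}.$$

*If $\zeta\sim N(0,I_k)$ is independent of $a$ and $E\,aa^T\succeq\tau I$, then $E\phi(a,\zeta)\ge c\tau\Gamma$.*

**Theorem 3.2.** $\mathrm{Reg}(X)\ge c\sigma^2\,\Gamma/p$.

*Proof:* Use the prior $\beta_i=L^{k+1-i}\zeta_i$ for $i\le k$, where $\zeta$ and $\beta_+$ are independent standard normal vectors. As $L\to\infty$, its total Bayes risk tends to $p-\mathrm{tr}\,S_+$.

Let $a=S_+U_+\beta_+$. Its covariance is $S_+-S_+^2$, which is at least $cI$ by (6). Apply Lemma 3.1 with $x^L=\beta$ and take the infimum over $g$. Almost surely,

$$\limsup_{L\to\infty}\ \min_{s\in\mathcal M}r(S(s))\le\|a\|^2-\phi(a,\zeta)+\|I-0\oplus S_+\|_F^2 .$$

The right side has expectation $p-\mathrm{tr}\,S_+-E\phi$. The minimum on the left is at most $r(0)=p$, so the reverse Fatou lemma applies.

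For each $L$, the quantity $p\,\mathrm{Reg}(X)$ is at least the total Bayes risk minus $E\min_s r(S(s))$. Letting $L\to\infty$ gives $p\,\mathrm{Reg}(X)\ge E\phi\ge c\Gamma$ by Lemma 3.2. □

### 3.3 Lower Bound for Data-Dependent Competitors

In $\mathrm{Reg}_B$ the competitor knows only $\Sigma$ and the data. We therefore hide information in $\Sigma$. A perturbation of size $\delta$ is worth order $\delta^2\Gamma$ to the competitor, but at most order $\delta^4p$ to an estimator.

**Theorem 3.3.** $\mathrm{Reg}_B(X)\ge c\sigma^2(\Gamma/p)^2$.

*Proof:* Let $0<\delta\le1/2$, and let $\omega_j$, $j>k$, be independent uniform signs. Define $\Sigma_\omega$ by

$$\sigma_i^2=L^{2(k+1-i)}\quad(i\le k),\qquad \sigma_j^2=(1+\delta\omega_j)^{-1}\quad(j>k).$$

Let $\Sigma_0$ be the same matrix with $\delta=0$. Write $\beta_i=L^{k+1-i}\zeta_i$ for $i\le k$. Then $(\omega,\beta_+,\xi)$ is independent of $\zeta$ and does not involve $L$.

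Let $m_\omega=y-S^\omega y$ and $m_0=y-S^0y$ be the Bayes rules for $\mu$ under $\Sigma_\omega$ and $\Sigma_0$. Let $\bar m=E[\mu\mid y]=E[m_\omega\mid y]$. The error $\mu-m_\omega$ is orthogonal to all functions of $(\omega,y)$, and $\bar m$ is the function of $y$ closest to $m_\omega$. Averaging the regret over $\omega$ therefore gives

$$p\,\mathrm{Reg}_B(X)\ge E\|m_\omega-m_0\|^2-E\min_{s\in\mathcal M}\|(S(s)-S^\omega)y\|^2-E\|\bar m-m_0\|^2.\tag{7}$$

*The first two terms.* Under $\Sigma_\omega$ and $\Sigma_0$, the shrinkage factors satisfy $s_i\tilde\beta_i\to0$ for $i\le k$. By Lemma 2.1, almost surely,

$$S^\omega y\to(0,S_+^\omega y_+),\qquad m_\omega-m_0\to(0,a),\qquad\text{where } a=(S_+-S_+^\omega)y_+ .$$

Lemma 3.1 with $x^L=\tilde\beta$ shows that the limit superior of the minimum in (7) is at most $\|a\|^2-\phi(a,\zeta)$. That minimum is bounded by $\|S^\omega y\|^2$. Given $\omega$, we have $S^\omega y\sim N(0,S^\omega)$, so the minimum is uniformly integrable in $L$. Fatou's lemma and its reverse show that the first term minus the second has limit inferior at least $E\phi(a,\zeta)$.

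For $j>k$, the values of $s_j$ under $\Sigma_\omega$ and $\Sigma_0$ differ by at least $\delta/5$. By (4), $a$ is the image of $\tilde\beta_+$ under a square matrix whose singular values are at least $c\delta$. Given $\omega$, the covariance of $\tilde\beta_+$ is at least $\frac23I$. Thus $E\,aa^T\succeq c\delta^2I$, and Lemma 3.2 gives $E\phi\ge c\delta^2\Gamma$.

*The last term.* The marginal prior density of $\beta$ has score $-\Sigma_0^{-1}\beta+e(\beta)$, where $e_-=0$ and $e_j=-\delta\beta_jE[\omega_j\mid\beta_j]$ for $j>k$. Here

$$|E[\omega_j\mid\beta_j]|=\Big|\tanh\Big(\tfrac14\log\tfrac{1+\delta}{1-\delta}-\tfrac12\delta\beta_j^2\Big)\Big|\le\delta(1+\beta_j^2),$$

so $E\|e\|^2\le C\delta^4p$. The score of the posterior density has posterior mean zero, that is,

$$(G+\Sigma_0^{-1})E[\beta\mid y]=U^Ty+E[e\mid y].$$

Hence $\bar m-m_0=U(G+\Sigma_0^{-1})^{-1}E[e\mid y]$. The matrix in front has norm at most one, so $E\|\bar m-m_0\|^2\le C\delta^4p$.

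Altogether, $p\,\mathrm{Reg}_B(X)\ge c\delta^2\Gamma-C\delta^4p$. Take $\delta^2$ to be a small multiple of $\Gamma/p$. □

## 4 AN ESTIMATOR THAT ATTAINS THE BOUND

### 4.1 Construction

The estimator leaves an initial segment of coordinates unshrunk. To compensate, it also shrinks less in the directions where the oracle could cancel bias through (5). With $m=\lceil\kappa\rceil$, define for $0\le k\le p$ and $s\in\mathcal M$

$$T_{k,s}=0\oplus PS_+,\qquad P=(I-KK^T/m)^m .$$

Here $S_+$ and $K$ depend on $(k,s)$. In particular, $T_{0,s}=S(s)$ and $T_{p,s}=0$. By (2),

$$0\preceq P\preceq I,\qquad P^2\preceq e^{-2KK^T}\preceq(I+2KK^T)^{-1},\qquad \mathrm{tr}(I-P)\le\|K\|_F^2.\tag{8}$$

Let $\mathcal M^\circ$ consist of those $s\in\mathcal M$ whose entries are multiples of $p^{-4}$. Define the finite families

$$\mathcal F(x,b)=\Big\{T_{k,s}:\ 0\le k\le p,\ s\in\mathcal M^\circ,\ \sum_{i>k}s_i^{3/2}x_i^2\le bp\Big\}.$$

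**Lemma 4.1.** *There is $b_0=b_0(\kappa)$ such that, for every $\beta$, some $T_0\in\mathcal F(\beta,b_0)$ satisfies*

$$r(T_0)\le\min_{s\in\mathcal M}r(S(s))+C(1+\Gamma).$$

Let $\hat{\mathcal F}=\mathcal F(\tilde\beta,2b_0+8)$, which contains the zero matrix. We combine its members by $Q$-aggregation (Dai et al. [2014]; Bellec [2018]). For probability weights $\theta$ on $\hat{\mathcal F}$, put $T_\theta=\sum_T\theta_TT$, and let $\hat\theta$ minimize

$$\|T_\theta y\|^2-2\,\mathrm{tr}\,T_\theta+\tfrac12\sum_T\theta_T\|(T-T_\theta)y\|^2 .$$

The estimator is $\hat\beta_Q=U^{-1}(y-T_{\hat\theta}y)$.

### 4.2 Oracle Property

Fix $\beta$ and take $T_0$ from Lemma 4.1. Define

$$\mathcal F_\beta=\mathcal F(\beta,4b_0+24),\qquad d(T,T')^2=\|(T-T')\mu\|^2+\|T-T'\|_F^2,$$

$$W(T)=2\,\mathrm{tr}(T-T_0)-2\xi^T(T-T_0)y-\tfrac12\|(T-T_0)y\|^2 .$$

Let $\mathcal N$ denote covering numbers.

**Lemma 4.2.** *For all $\varepsilon>0$, $\log\mathcal N(\varepsilon,\mathcal F_\beta,d)\le\log(p+1)+C\sqrt p/\varepsilon$. For $0<\varepsilon\le2$, $\log\mathcal N(\varepsilon,\mathcal F_\beta,\|\cdot\|)\le C\log(ep)\min(p,1/\varepsilon)$.*

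**Lemma 4.3.** $E\max_{T\in\mathcal F_\beta}W(T)\le Cp^{1/3}$.

**Theorem 4.1.** *For every $\beta\in\mathbb R^p$,*

$$R(\hat\beta_Q,\beta)\le\min_\lambda R(\hat\beta^\lambda,\beta)+C\sigma^2\big(p^{-2/3}+\Gamma/p\big).$$

*Proof:* On the event $\Omega=\{\|\xi\|^2\le4p\}$ we have $\|\tilde\beta-\beta\|^2\le4p$, and hence $T_0\in\hat{\mathcal F}\subseteq\mathcal F_\beta$. The first-order condition for $\hat\theta$ in the direction of $T_0$ rearranges to

$$\|\xi-T_{\hat\theta}y\|^2\le\|\xi-T_0y\|^2+\sum_T\hat\theta_TW(T)\le\|\xi-T_0y\|^2+\max_{T\in\mathcal F_\beta}W(T).$$

This is the inequality of Bellec [2018], restated as Lemma 5.1 of Bellec and Yang [2020]. It is deterministic, so the dependence of $\hat{\mathcal F}$ on the data is harmless. The left side is the total loss of $\hat\beta_Q$. The right side is nonnegative, because $W(T_0)=0$, and has expectation at most $r(T_0)+Cp^{1/3}$.

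By (3), every $T=T_{k,s}\in\hat{\mathcal F}$ satisfies $\|Ty\|^2\le\kappa^2\|D_+\tilde\beta_+\|^2\le Cp$. The loss is therefore always at most $2\|\xi\|^2+Cp$. Since $P(\Omega^c)\le e^{-cp}$, the event $\Omega^c$ contributes at most $C$ to the total risk. Lemma 4.1 completes the proof. □

Theorems 3.1, 3.2 and 4.1 give the main result.

**Corollary 4.1.** *In model (1) with known $\sigma^2$, every design for which $X^TX$ has condition number at most $\kappa$ satisfies*

$$c\,\sigma^2\big(p^{-2/3}+\Gamma/p\big)\le\mathrm{Reg}(X)\le C\sigma^2\big(p^{-2/3}+\Gamma/p\big).$$

**Remark 4.1.** For orthonormal designs $\Gamma=0$. Averaging Theorem 4.1 over the prior shows that $\hat\beta_Q$ improves the rate $p^{-1/2}$ in Theorem 3.1 and Corollary 3.2 of Ma et al. to $p^{-2/3}$. By our Theorem 3.1, no estimator improves it further.

## 5 EXAMPLES

### 5.1 Correlated Pairs

Let the columns have unit length and form $p/2$ mutually orthogonal pairs, with correlation $0<\rho\le1/2$ inside each pair. Then $\kappa\le3$, and $\Gamma_k$ is $\rho^2$ times the number of pairs separated by the cut.

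- If partners are adjacent, then $\Gamma=\rho^2$ and $\mathrm{Reg}(X)\asymp\sigma^2p^{-2/3}$.
- If feature $i$ is paired with feature $i+p/2$, then $\Gamma=\rho^2p/2$. Hence $\mathrm{Reg}(X)\asymp\sigma^2(p^{-2/3}+\rho^2)$ and $\mathrm{Reg}_B(X)\ge c\sigma^2\rho^4$.

So for no fixed $\rho>0$ can the assumption $X^TX=I$ in Theorem 3.2 of Ma et al. be relaxed to $\|X^TX-I\|\le\rho$. This holds for every estimator and every vanishing remainder.

### 5.2 Independent Gaussian Features

Let $X$ have independent standard normal entries, with $n\ge2p$. With probability at least $1-2e^{-cn}$, the singular values of $X/\sqrt n$ lie in $[0.1,2]$ (Davidson and Szarek [2001]). On this event, $n\Gamma_k$ is comparable to the squared Frobenius norm of the projection of the last $p-k$ columns onto the first $k$. That squared norm has law $\chi^2_{k(p-k)}$. A union bound gives $\Gamma\asymp p^2/n$ with probability at least $1-Ce^{-cp}$, and then

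$$\mathrm{Reg}(X)\asymp\sigma^2\big(p^{-2/3}+p/n\big),\qquad \mathrm{Reg}_B(X)\ge c\sigma^2(p/n)^2 .$$

Sample correlations alone keep both regrets away from zero when $n\asymp p$. For $\mathrm{Reg}$, the rate $p^{-1/2}$ is attainable exactly when $n\gtrsim p^{3/2}$, and the orthonormal rate exactly when $n\gtrsim p^{5/3}$.

### 5.3 Stationary Features

Suppose $G_{ij}=\rho_{|i-j|}$ with $\rho_0=1$ and condition number at most $\kappa$. A cut separates at most $\min(j,p-j)$ pairs at lag $j$, with equality for the middle cut. By (2),

$$\Gamma\asymp\sum_{j=1}^{p-1}\min(j,p-j)\,\rho_j^2 .$$

In particular, autoregressive correlation $\rho_j=\rho^j$ with any fixed $|\rho|<1$ preserves $\mathrm{Reg}(X)\asymp\sigma^2p^{-2/3}$.

## 6 CONCLUSIONS

For well-conditioned designs and $p\to\infty$, the best monotone shrinkage rule can be matched uniformly in $\beta$, with vanishing regret per feature, exactly when $\Gamma=o(p)$. What matters is the correlation that crosses a single cut in the ordering.

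Some questions remain open. For $\mathrm{Reg}_B$ we have proved only lower bounds. The estimator $\hat\beta_Q$ aggregates exponentially many smoothers, and we do not know a fast algorithm with the same guarantee. Finally, Theorems 3.2 and 3.3 use coefficients of widely different sizes, as the uniform guarantee of Ma et al. permits. The regret over bounded coefficients may be smaller.

## 7 APPENDIX

### 7.1 Proof of Lemma 2.1

First let all $s_i,s_i'>0$. Since $G^{-1}+\Lambda=D^{-1}-F$, we have $S(s)^{-1}=U(D^{-1}-F)U^T$. The inverse of $D^{-1}-F$ is $N(s)D=DN(s)^T$, which gives (3). The resolvent identity gives

$$N(s)D-N(s')D'=N(s)D\,(D'^{-1}-D^{-1})\,D'N(s')^T=N(s)(D-D')N(s')^T,$$

which is (4). The last $p-k$ rows of $(I+U\Lambda U^T)u=\mu$ read

$$u_++U_+\Lambda_+U_+^T(u_++Ju_-)=\mu_+ ,$$

and this is equivalent to (5). All three identities extend by continuity.

Finally, $w=U^Tu$ satisfies

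$$w=D(U^{-1}\mu+Fw).\tag{9}$$

If $s_-=0$, then $U_-^Tu_-=w_-=0$, and (5) gives $u=(0,S_+\mu_+)$. □

### 7.2 Proof of Lemma 3.1

Let $u=(g,S_+U_+x_+-Kg)$ and $w=U^Tu$. Neither depends on $L$, and $\zeta_iw_i>0$ for $i\le k$. Set

$$\lambda_i=\frac{x_i^L-(G^{-1}w)_i}{w_i}\quad(i\le k),\qquad\lambda_j=1\quad(j>k).$$

Then $\lambda_i/L^{k+1-i}\to\zeta_i/w_i>0$. So $\lambda$ is ordered for large $L$, and $s^L_-\to0$.

The first $k$ rows of the equation $(G^{-1}+\Lambda)w=x^L$ hold by definition. Multiplying the equation by $U$ turns it into $(I+U\Lambda U^T)u=Ux^L$. As $U$ is upper triangular, the last $p-k$ rows of the two equations are equivalent. They hold because $u$ satisfies (5) with $\mu=Ux^L$. Hence $u=S(s^L)Ux^L$. □

### 7.3 Proof of Lemma 3.2

Put $h=U_-^Tg$ and $z=U_-^{-1}K^Ta$. Then

$$\|a\|^2-\|g\|^2-\|a-Kg\|^2\ge2z^Th-(1+\kappa)\|h\|^2 .$$

Taking the supremum over the orthant $\{h:\zeta_ih_i>0\}$ gives

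$$\phi\ge(1+\kappa)^{-1}\sum_iz_i^2\,1\{z_i\zeta_i>0\}.$$

By independence and symmetry, $E\phi\ge E\|z\|^2/(2+2\kappa)$. By (6) and (2),

$$E\|z\|^2\ge\frac\tau\kappa\|K\|_F^2\ge\frac{\tau}{4\kappa}\|J\|_F^2\ge c\tau\Gamma .\qquad\square$$

### 7.4 Proof of Lemma 4.1

We first record some regularity. For fixed $k$, (3) gives

$$T_{k,s}\mu=(0,\ A(s)D_+\beta_+),\qquad A(s)=PU_+^{-T}N_+,\qquad\|A(s)\|\le\kappa.\tag{10}$$

The matrix $P$ is a polynomial in $K$ and $K^T$ of bounded degree. So (4) and the identity $N(s)-N(s')=N(s)(D-D')FN(s')$ imply

$$\|A(s)-A(s')\|+\|T_{k,s}-T_{k,s'}\|\le C\|s-s'\|_\infty,\qquad\|T_{k,s}-T_{k,s'}\|_F\le C\|s-s'\|.\tag{11}$$

*Choice of the cut.* Let $s$ minimize $r(S(s))$ on $\mathcal M$, and put $u=S(s)\mu$. Then $\|u\|^2\le r(0)=p$. Let $k$ be the largest index in $\{0,\dots,p\}$ such that

$$\sum_{i\le k}u_i^2\ge4\kappa^2\sum_{i\le k}s_i.\tag{12}$$

*Bias.* For any vector $a$,

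$$a^T(I+2KK^T)^{-1}a=\min_g\{\|a-Kg\|^2+\tfrac12\|g\|^2\}.$$

Take $a=S_+\mu_+$ and $g=u_-$. By (8) and (5),

$$\|T_{k,s}\mu\|^2\le\|u\|^2-\tfrac12\|u_-\|^2 .$$

*Variance.* By (8),

$$\|I-T_{k,s}\|_F^2\le\|I-0\oplus S_+\|_F^2+2\,\mathrm{tr}\big((I-P)S_+\big)\le\|I-0\oplus S_+\|_F^2+2\|K\|_F^2 .$$

By (4), the nuclear norm of $S(s)-0\oplus S_+$ is at most $\kappa^2\sum_{i\le k}s_i$. Therefore

$$\|I-0\oplus S_+\|_F^2\le\|I-S(s)\|_F^2+2\kappa^2\sum_{i\le k}s_i .$$

By (12), the saving in bias pays for the last term. Thus $r(T_{k,s})\le r(S(s))+C\Gamma$.

*The constraint.* For $j>k$, maximality of $k$ gives $\sum_{i\le j}u_i^2\le4\kappa^2ps_j$. By (9), $w=U^Tu$ satisfies $D\beta=w-DFw$. Since $U^T$ is lower triangular and $s$ is nondecreasing,

$$\sum_{i\le j}s_i^2\beta_i^2\le2\kappa\sum_{i\le j}u_i^2+2s_j^2\kappa p\le10\kappa^3ps_j .$$

Apply this to the last index of each nonempty group $\{i>k:2^{-l-1}<s_i\le2^{-l}\}$. We obtain

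$$\sum_{i>k}s_i^{3/2}\beta_i^2\le10\kappa^3p\sum_{l\ge0}2^{(l+1)/2}2^{-l}=:b_0p .$$

*Rounding.* Round $s$ down to $s^\circ\in\mathcal M^\circ$, and let $T_0=T_{k,s^\circ}$. Then $T_0\in\mathcal F(\beta,b_0)$. Since $(s_i-s_i^\circ)^2\le p^{-2}s_i^{3/2}$, (10) and (11) give $d(T_0,T_{k,s})\le Cp^{-1/2}$. The function $\sqrt r$ is $1$-Lipschitz for $d$, and $r(T_{k,s})\le Cp$. So rounding adds at most $C$ to the risk. □

### 7.5 Proof of Lemma 4.2

Fixing $k$ adds $\log(p+1)$ to the entropy. We allow arbitrary centers in covers, which affects radii by at most a factor of two.

There are at most $(p+1)^q$ nondecreasing sequences of length $p$ with values in $\{0,1/q,\dots,1\}$. With (11) and the bound $|\mathcal M^\circ|\le(p^4+1)^p$, this proves the claim for the operator norm.

For the first claim, write $h(\mathcal Z)=\sup_\varepsilon\varepsilon\log\mathcal N(\varepsilon,\mathcal Z)$ for a set of vectors $\mathcal Z$ in Euclidean norm. For a set of matrices, write $h(\mathcal A)=\sup_{\|z\|\le1}h(\mathcal Az)$. We use three facts.

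1. The set $\mathcal D$ of diagonal matrices with nondecreasing entries in $[0,1]$ has $h(\mathcal D)\le C$. Indeed, monotone functions into $[0,1]$ have $L_2(\nu)$ entropy at most $C/\varepsilon$ for every probability measure $\nu$ (van der Vaart and Wellner [1996], Theorem 2.7.5). Take $\nu(\{i\})$ proportional to $z_i^2$.

2. For sets with summable radii, $h(\sum_{j\ge1}\mathcal Z_j)\le\sum_j2j^2h(\mathcal Z_j)$. To see this, cover $\mathcal Z_j$ at radius $\varepsilon/(2j^2)$.

3. If $\mathcal Z$ lies in the centered ball of radius $\rho$ and $\mathcal A_1,\dots,\mathcal A_l$ consist of contractions, then
$$h(\mathcal A_l\cdots\mathcal A_1\mathcal Z)\le(l+1)\Big(h(\mathcal Z)+\rho\sum_jh(\mathcal A_j)\Big).$$
To see this, cover $\mathcal Z$ at radius $\varepsilon/(l+1)$ and project the centers onto the ball. Then cover $\mathcal A_1z$ for each center $z$, and continue in the same way.

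By facts 1 and 3, $h((\mathcal DF_+)^l)\le Cl^2(1-1/\kappa)^l$. Since $N_+=\sum_{l\ge0}(D_+F_+)^l$, fact 2 gives $h(\{N_+\})\le C$. Now $A(s)$ is a sum of boundedly many products of bounded length. Each factor is $N_+$, $D_+$, or a fixed matrix of bounded norm. Hence $h(\{A(s)\})\le C$.

Next let $\mathcal Z$ be the set of vectors $D_+\beta_+$ allowed by the constraint defining $\mathcal F_\beta$. It lies in a centered ball of radius $C\sqrt p$. For $j>k$, put $t_j=\sum_{i\ge j}\beta_i^2$. Monotonicity and the constraint give $s_j^{3/2}t_j\le Cp$. Divide these indices into

$$I_0=\{j:t_j\le p\},\qquad I_l=\{j:2^{l-1}p<t_j\le2^lp\}\quad(l\ge1).$$

On $I_l$ we have $s_j\le C2^{-2l/3}$ and $\|\beta_{I_l}\|\le2^{l/2}\sqrt p$. By fact 1, the restriction of $\mathcal Z$ to $I_l$ has $h\le C2^{-l/6}\sqrt p$. Fact 2 gives $h(\mathcal Z)\le C\sqrt p$.

By (10) and fact 3, the vectors $T_{k,s}\mu$ have entropy at most $C\sqrt p/\varepsilon$. By (11) and fact 1 with $z=(1,\dots,1)$, the matrices $T_{k,s}$ satisfy the same bound in Frobenius norm. Intersecting the two covers finishes the proof. □

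### 7.6 Proof of Lemma 4.3

We follow the chaining and slicing scheme of Bellec and Yang [2020]. We use Theorem 3.5 of Dirksen [2015] in its entropy-integral form. Suppose a process $Z$ on a finite set satisfies

$$P\big(|Z_T-Z_{T'}|>\sqrt x\,d_2(T,T')+x\,d_1(T,T')\big)\le2e^{-x}\qquad(x\ge0).$$

Then for $x\ge1$, with probability at least $1-e^{-x}$, $\max_T|Z_T-Z_{T_0}|$ is at most a universal constant times

$$\int_0^\infty\!\sqrt{\log\mathcal N(\varepsilon,d_2)}\,d\varepsilon+\int_0^\infty\!\log\mathcal N(\varepsilon,d_1)\,d\varepsilon+\sqrt x\,\mathrm{diam}(d_2)+x\,\mathrm{diam}(d_1).$$

With $\Delta=T-T_0$, we have $W(T)=Z_T-\frac12d(T,T_0)^2$, where

$$-Z_T=\xi^TB\xi-\mathrm{tr}B+b^T\xi,\qquad B=2\Delta+\tfrac12\Delta^T\Delta,\qquad b=(2I+\Delta^T)\Delta\mu .$$

Restrict to those $T\in\mathcal F_\beta$ with $d(T,T_0)\le t$. Since $\|\Delta\|\le2$, any two such matrices satisfy

$$\|B-B'\|_F\le4d(T,T'),\qquad\|B-B'\|\le4\|T-T'\|,\qquad\|b-b'\|\le4d(T,T')+t\|T-T'\|.$$

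The Gaussian tail bound and the Hanson–Wright inequality give the increment condition with $d_1=C\|\cdot\|$ and $d_2=C(d+t\|\cdot\|)$. The diameters are at most $C$ and $Ct$. By Lemma 4.2, with probability at least $1-e^{-x}$,

$$\max_{d(T,T_0)\le t}Z_T\le C\Big(p^{1/4}t^{1/2}+t\sqrt{\log(ep)}+\log^2(ep)+t\sqrt x+x\Big).$$

Take $x=c_0t^2$ with $c_0$ small, and $t\ge C_0p^{1/6}$ with $C_0$ large. The right side is then at most $t^2/8$.

Suppose this bound holds at each of the radii $t,2t,4t,\dots$. Then $W\le t^2/8$ on the first ball, and $W\le0$ on every shell $2^{j-1}t<d(T,T_0)\le2^jt$ with $j\ge1$. Hence, for $t\ge C_0p^{1/6}$,

$$P\Big(\max_{T\in\mathcal F_\beta}W(T)>t^2/8\Big)\le\sum_{j\ge0}e^{-c_04^jt^2}.$$

Integrating this tail proves the lemma. □
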